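\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Worst-Case Bias of Data Compression Based Signal Classification with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how small the bias of compression based blind signal classification can be guaranteed to be. The bias is the limiting divergence between the true Gaussian mixture and the fitted one. Ma bounded it by the entropy $H$ of the source probabilities. We show that in dimension $d$, when the number of classes may be taken sufficiently large, the worst case over finite Gaussian mixtures is exactly $\ln\Gamma(1+d/2)+\frac d2\ln\frac{2e}{d+2}$ nats. This is $0.2546$ bit for scalar signals. The lower bound comes from an example with many equiprobable sources of common covariance. On this example the algorithm puts almost all samples into one class, whether it is given the true number of classes or any other. With the true number of classes, we prove that the bias is at most $7$ nats for scalar sources, and at most $\frac12\ln(1+\min\{d,H\})+O(1)$ for sources with a common covariance. The example shows that the last bound is tight up to an additive constant as a function of $d$, and in its leading term as a function of $H$.
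\end{abstract}

\section{Introduction}

In this paper, we examine the accuracy of the source models produced by blind signal classification. Samples $X_1,\ldots,X_N\in\R^d$ are drawn independently from a mixture $p$ of $k$ Gaussian sources with probabilities $\alpha=(\alpha_1,\ldots,\alpha_k)$, and their labels are hidden. The algorithm of Ma \cite{ma09} divides the samples into at most $J$ classes. It minimizes the length of a code which describes first the class of a sample and then the sample itself. Fitting one Gaussian to each class gives an estimate $\widehat p_N$ of $p$. We call the limit superior of $D(p\|\widehat p_N)$ the \emph{bias}.

In \cite[Theorem IV.4]{ma10}, Ma showed for two scalar sources that the bias is at most $H(\alpha)$. He concluded that the model is recovered up to a small bias, and noted that the analysis extends to more sources. For $k$ equiprobable sources the extended bound is $\ln k$. We ask how far it can be lowered.

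The same criterion is known as the classification likelihood \cite{symons} and as cross-entropy clustering \cite{tabor}. Its inconsistency is classical \cite{bryant}. An information theoretic comparison of hard and soft assignment is given in \cite{kearns}. For hard assignment with isotropic components, bounds on the error of the means at low and high signal-to-noise ratio were recently obtained in \cite{serov}. The question of when splitting a mixture of two Gaussians is profitable is studied, for related scores, in \cite{rajkowski,bahraini}. The best general upper bound on the bias that we can extract from the literature is $\ln(1+H(\alpha))+O(1)$ for $J\ge k$. It follows at once from the strong functional representation lemma \cite{li18}; see Remark \ref{rem_known}. We know of no earlier determination of the worst-case bias.

In this paper, we show that the worst case is governed by
\begin{align}
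\label{eq_kappa}
\kappa_d=\ln\Gamma\Big(1+\frac d2\Big)+\frac d2\ln\frac{2e}{d+2}.
\end{align}
This is the divergence of the uniform distribution on a ball from its Gaussian fit. It is familiar from the sphere bound in quantization theory \cite{zador}, and $\kappa_1=\frac12\ln(\pi e/6)$ is the constant of Gish and Pierce \cite{gish}. Quantization constants also appear in the excess length of two-part codes under locally flat priors \cite{wallace}. Those results concern code length. A long code does not imply a poor fitted mixture, so a lower bound on the bias needs a different argument. Our results are as follows.

\begin{itemize}
\item For every $d$, every $0<\epsilon\le 1/10$ and every $k\ge(d/\epsilon)^{Cd}$, where $C$ is absolute, there are $k$ equiprobable sources with a common covariance for which the bias is at least $\kappa_d-\epsilon$ for \emph{every} $J$. One class receives a fraction at least $1-\epsilon$ of the samples in the limit (Theorem \ref{thm_main}). This is the main result.
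\item For arbitrary Gaussian sources, the bias is at most $\kappa_d+\epsilon$ once $J\ge C(d,\epsilon)k^{9d+1}$ (Theorem \ref{thm_balls}). Thus $\kappa_d$ is the exact worst case when spare classes are available.
\item Without spare classes, that is, already for $J=k$, the bias is at most $\frac12\ln(1+\min\{d,H(\alpha)\})+O(1)$ for sources with a common covariance (Theorem \ref{thm_common}). It is at most $7$ for scalar sources with arbitrary variances (Theorem \ref{thm_scalar}).
\end{itemize}

In particular, for $J=k$ sources with a common covariance and unrestricted dimension, the bound $\ln k$ can be lowered to $(\frac12+o(1))\ln\ln k$ and no further.

Throughout, $J$ is fixed while $N\to\infty$, and memberships are hard. Our example needs many sources. We do not determine the best constant for two sources.

Notation: logarithms are natural. We write $H$ for discrete entropy, $h$ for differential entropy, $D$ for information divergence, $\gamma$ for Euler's constant, and $u_+=\max\{u,0\}$. The standard Gaussian density on $\R^d$ is $\phi$. For a density $g$ and a set $A$, we write $g(A)=\int_Ag$. The oscillation of a function on a set is its supremum minus its infimum there. By Stirling's formula,
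\begin{align}
\label{eq_stirling}
0<\kappa_d-\tfrac12\ln\big(\pi(d+2)\big)+1<\frac1{6(d+2)}.
\end{align}
We use the Carbery--Wright inequality \cite{carbery} in the following form. There is an absolute constant $C_0\ge1$ such that, for every nondegenerate Gaussian vector $Y$, every nonzero polynomial $u$ of degree at most two, and every $s>0$,
\begin{align}
\label{eq_cw}
\Prob\big(|u(Y)|\le s\|u\|\big)\le C_0\sqrt s,\qquad \|u\|^2=\E\,u(Y)^2 .
\end{align}

Section \ref{sec_alg} recalls the algorithm and describes its large sample limit. Section \ref{sec_upper} proves the upper bounds. Section \ref{sec_lower} constructs the example, and Section \ref{sec_conclusion} concludes.

\section{Blind Signal Classification Algorithm}
\label{sec_alg}

The samples are i.i.d.\ with density $p=\sum_{i=1}^k\alpha_if_i$. Here $\alpha_i>0$, and the $f_i$ are distinct nondegenerate Gaussian densities with means $\mu_i$. Consider a classification of the samples into at most $J$ nonempty classes. Let class $j$ have fraction $\widehat\alpha_j$, empirical mean $\widehat\mu_j$ and empirical covariance $\widehat\Sigma_j$, and let $\widehat g_j$ be the corresponding Gaussian density. The algorithm minimizes
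\begin{align}
G=\exp\big(2H(\widehat\alpha)\big)\prod_j\big(\det\widehat\Sigma_j\big)^{\widehat\alpha_j}
\end{align}
and reports $\widehat p_N=\sum_j\widehat\alpha_j\widehat g_j$. For $d=1$ this is the objective function of \cite{ma10}. A class with at most $d$ samples makes $G=0$. We therefore minimize over \emph{admissible} classifications, in which every class has at least $d+1$ samples. No variance floor is imposed.

A \emph{model} $\Theta$ is a finite list of Gaussian densities $g_j$ with positive weights $\beta_j$ summing to one. Let $j(n)$ be the class of $X_n$. Minimizing $G$ is the same as minimizing
\begin{align}
L_N&=\sum_j\widehat\alpha_j\Big[\tfrac12\ln\det(2\pi e\widehat\Sigma_j)-\ln\widehat\alpha_j\Big]\label{eq_L1}\\
&=\min_\Theta\frac1N\sum_{n=1}^N-\ln\big(\beta_{j(n)}g_{j(n)}(X_n)\big).\label{eq_L2}
\end{align}
The minimum in (\ref{eq_L2}) is attained at $(\widehat\alpha_j,\widehat g_j)$. We put $p_\Theta=\sum_j\beta_jg_j$ and
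\begin{align}
\label{eq_F}
F(\Theta)=\int p\ln\frac{p}{\max_j\beta_jg_j}\ \ge\ D(p\|p_\Theta).
\end{align}
Let $F_J$ be the infimum of $F$ over models with at most $J$ components. Let $b(p,J)$ be the least constant such that, almost surely, $\limsup_ND(p\|\widehat p_N)\le b(p,J)$ for every choice of minimizers of $G$.

The next lemma is of a standard type; compare \cite{gallegos}. We include a proof because we do not constrain the covariances.

\begin{lemma}
\label{lem_limit}
Fix $p$ and $J$. With probability one, the following hold.

(i) The minimum of $L_N$ has limit superior at most $h(p)+F_J$.

(ii) Take any sequence of admissible classifications into at most $J$ classes, with $N\to\infty$. There are a subsequence and a model $\Theta$ such that, along the subsequence, the fractions $\widehat\alpha_j$ converge to the weights of $\Theta$ or to zero, $\widehat p_N\to p_\Theta$ in $L^1$, and
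\begin{align*}
h(p)+F(\Theta)\le\liminf L_N,\quad D(p\|\widehat p_N)\to D(p\|p_\Theta).
\end{align*}
Consequently $b(p,J)\le F_J$.
\end{lemma}

\begin{IEEEproof}
(i) Fix a model with at most $J$ components, and send each sample to the first $j$ maximizing $\beta_jg_j$. Almost surely each class is either always empty or eventually has more than $d$ samples. By (\ref{eq_L2}) and the law of large numbers, $\limsup L_N\le h(p)+F(\Theta)$ for these classifications. Apply this to a sequence of models with $F\to F_J$.

(ii) Constants in this proof may depend on $p$. A slab of width $w$ between parallel hyperplanes has probability at most $Cw$. By the Borel--Cantelli lemma, two properties hold for all large $N$.

First, every such slab contains a fraction at most $Cw+N^{-1/3}$ of the samples. This follows from the Vapnik--Chervonenkis inequality \cite{vc}. Second, each sample is at distance at least $N^{-d-3}$ from the affine hull of any $d$ others. This follows from a union bound over at most $N^{d+1}$ choices.

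Let $\lambda$ be the least eigenvalue of $\widehat\Sigma_j$, with unit eigenvector $v$. By Chebyshev's inequality, three quarters of the class lie in a slab of width $4\sqrt\lambda$. Hence
\begin{align}
\label{eq_eig}
\sqrt\lambda\ge\widehat\alpha_j/(8C)\quad\text{if }\widehat\alpha_j\ge4N^{-1/3}.
\end{align}
For an arbitrary class, take $d+1$ of its points $x_l$, with barycentric coordinate functions $b_l$. Then $|\nabla b_l|\le N^{d+3}$ and $v=\sum_l\langle v,x_l-\widehat\mu_j\rangle\nabla b_l$. Since $\langle v,x_l-\widehat\mu_j\rangle^2\le N\lambda$, we get $\lambda\ge N^{-2d-7}/(d+1)^2$. Together with (\ref{eq_eig}), this shows that a class with $\widehat\alpha_j\to0$ contributes at least $-o(1)$ to (\ref{eq_L1}).

Pass to a subsequence on which the number of classes is constant and all fractions converge. Call a class surviving if its limiting fraction is positive. Surviving classes have bounded means and covariances, because $N^{-1}\sum_n|X_n|^2$ is bounded. By (\ref{eq_eig}), they converge along a further subsequence to a model $\Theta$ with nondegenerate components. Thus $\widehat p_N\to p_\Theta$ in $L^1$.

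The function $r=-\ln\max_j\beta_jg_j$ is continuous and grows at most quadratically. For a sample in a surviving class $j$,
\[
-\ln\big(\widehat\alpha_j\widehat g_j(X_n)\big)\ge r(X_n)-o(1)(1+|X_n|^2).
\]
Almost surely the empirical measures converge weakly and have bounded fourth moments. Hence $N^{-1}\sum_nr(X_n)\to\int pr$, simultaneously for all such functions $r$. By the Cauchy--Schwarz inequality, the $o(N)$ samples in the other classes contribute $o(1)$ to this average. Therefore $\liminf L_N\ge\int pr=h(p)+F(\Theta)$.

Lower semicontinuity gives $\liminf D(p\|\widehat p_N)\ge D(p\|p_\Theta)$. For the opposite inequality, keep only the surviving classes in $\widehat p_N$ and use dominated convergence. The last claim follows from (i), (ii) and (\ref{eq_F}).
\end{IEEEproof}

\begin{remark}
\label{rem_known}
Let $Z$ be the label of $X\sim p$, let $I=I(X;Z)\le H(\alpha)$, and let $J\ge k$. The true model has $F\le H(Z|X)\le H(\alpha)$, which is Ma's bound. By \cite{li18}, $Z$ can be represented as a function of $X$ and an independent variable $S$, with $H(Z|S)\le I+\ln(1+I)+O(1)$. The model with $g_i=f_i$ and $\beta_i=\Prob(Z=i|S)$ has $\E F\le H(Z|S)-I$. This gives the general bound quoted in the introduction.
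\end{remark}

\section{Upper Bounds on the Bias}
\label{sec_upper}

In this section, we bound $F_J$ in three situations. The first bound spends spare classes on small ellipsoids.

\begin{theorem}
\label{thm_balls}
For every $d$ and $\epsilon>0$ there is a constant $C(d,\epsilon)$ such that every mixture of $k$ Gaussian sources in $\R^d$ satisfies
\[
b(p,J)\le\kappa_d+\epsilon\quad\text{for }J\ge C(d,\epsilon)k^{9d+1}.
\]
\end{theorem}

\begin{IEEEproof}
We assume $\epsilon\le1$ and prove the bound with $3\epsilon$.

\emph{A code for one cube.} Let $B$ be a ball of radius $r$, and let $g$ be the Gaussian with the same center and covariance $r^2I/(d+2)$. The average of $-\ln(|B|g)$ over $B$ is $\kappa_d$. By Vitali's covering theorem, finitely many disjoint balls $B_1,\ldots,B_m$ fill the unit cube up to a remainder $B_0$ of arbitrarily small positive volume. Give each ball its Gaussian $g_l$, let $g_0=\phi$, and put $w=-\ln(|B_l|g_l)$ on $B_l$. Then $w$ is bounded, and $\int w\le\kappa_d+\epsilon$ if $|B_0|$ is small enough.

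Let $Q$ be an affine image of the cube on which $\ln p$ has oscillation at most $\delta$. Transport the $g_l$ by the affine map and give them the weights $p(Q)|B_l|$. Then $Q$ contributes at most
\[
p(Q)\big[\delta+\kappa_d+\epsilon+(e^\delta-1)\|w\|_\infty\big]
\]
to (\ref{eq_F}). Fix $\delta=\delta(d,\epsilon)\le1$ so that this is at most $p(Q)(\kappa_d+2\epsilon)$.

\emph{Covering most of the mass.} Write $p_i=\alpha_if_i$. The disjoint sets $A_i=\{p_i>p_j\text{ for all }j\ne i\}$ cover almost all of $\R^d$. Fix $i$ and use coordinates in which $f_i=\phi$. Put
\[
R=\frac{\sqrt{2d}\,k}{\epsilon},\quad s=\Big(\frac{\epsilon^2}{2C_0k^3}\Big)^2,\quad\zeta=\frac{\delta}{3k}.
\]
Tile $[-R,R]^d$ by cubes of side $a$. Keep those which lie in $A_i$ and on which $\ln p$ has oscillation at most $\delta$.

For $j\neq i$, let $u_j=\ln(p_j/p_i)$, with norm $\|u_j\|$ in $L^2(\phi)$. All norms on quadratic polynomials are equivalent. Hence on every cube the oscillation of $u_j$ is at most $C_dRa\|u_j\|$, and that of $\ln p_i$ is at most $C_dRa$. Take the largest $a$ such that $2R/a$ is an integer and $C_dRa\le\zeta s$. Then $2R/a=O(k^9)$, with a constant depending on $d$ and $\epsilon$.

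Suppose that $x\in A_i\cap[-R,R]^d$ and $|u_j(x)|>s\|u_j\|$ for all $j\ne i$. On the cube containing $x$ we have $|u_j-u_j(x)|\le\zeta|u_j(x)|$. So $u_j<0$ there, and $e^{u_j}$ has oscillation at most $2\zeta|u_j(x)|e^{-|u_j(x)|/2}\le2\zeta$. Since $\ln p=\ln p_i+\ln(1+\sum_{j\neq i}e^{u_j})$, the oscillation of $\ln p$ is at most $\zeta+2k\zeta\le\delta$. This cube is therefore kept.

By Chebyshev's inequality and (\ref{eq_cw}), the uncovered part of $A_i$ has $f_i$-probability at most $d/R^2+kC_0\sqrt s=\epsilon^2/k^2$. As $p\le kp_i$ on $A_i$, the whole uncovered set has $p$-probability $t\le\epsilon^2/k$.

Add the components $f_i$ with weights $t\alpha_i$. The weights now sum to one. The uncovered set contributes at most $t\ln(k/t)\le\sqrt{tk}\le\epsilon$ to (\ref{eq_F}). We have built a model with $O(k^{9d+1})$ components and $F\le\kappa_d+3\epsilon$.
\end{IEEEproof}

The next two bounds need no spare classes. The first uses the exponential race of \cite{li18}. Refinements of the logarithmic term in \cite{li18} which depend on the law of the information density are known in channel simulation \cite{li26,flamich}. We give a short direct form of this step, and then bound the variance of the information density for a Gaussian mixture.

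\begin{theorem}
\label{thm_common}
If the sources have a common covariance and $J\ge k$, then
\begin{align}
\label{eq_common}
b(p,J)\le\frac12\ln\Big[2\pi e\Big(\min\{d,2H(\alpha)\}+\frac{\pi^2}6\Big)\Big]-\gamma .
\end{align}
\end{theorem}

\begin{IEEEproof}
By affine invariance, let the covariance be the identity. Put $\tau_i=\alpha_if_i/p$ and $\iota_i=\ln(f_i/p)$. Let $\xi_1,\ldots,\xi_k$ be independent unit exponentials, independent of $X\sim p$. Let $Z$ be the index minimizing $\xi_i/\tau_i(X)$, and let $\xi$ be the minimum. Then $(Z,X)$ is distributed as a label and its sample, and $\xi$ is a unit exponential independent of $(Z,X)$.

With $T_i=\ln(\xi_i/\alpha_i)$ we have $T_Z=\ln\xi+\iota_Z(X)$. Recall that $\ln\xi$ has mean $-\gamma$ and variance $\pi^2/6$. Let $v=\sum_i\alpha_i\Var_{f_i}(\iota_i)$, and let $\rho_i$ be the normal density with mean $\E[T_Z|Z=i]$ and variance $v+\pi^2/6$.

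Put $c_i=e^{-T_i}\rho_i(T_i)$. The density of $T_i$ at $t$ is at most $\alpha_ie^t$. So $\E c_i\le\alpha_i$, and $\E\ln\sum_ic_i\le0$ by Jensen's inequality. The random model with $g_i=f_i$ and $\beta_i=c_i/\sum_jc_j$ is independent of $X$. Therefore
\begin{align*}
F_k&\le\E\big[-\iota_Z(X)-\ln\beta_Z\big]\le\E\big[\ln\xi-\ln\rho_Z(T_Z)\big]\\
&=-\gamma+\tfrac12\ln\big(2\pi e(v+\pi^2/6)\big).
\end{align*}

We have $\nabla\iota_i(x)=\mu_i-\E[\mu_Z|X=x]$. The Gaussian Poincar\'e inequality $\Var(u)\le\E|\nabla u|^2$ thus gives $v\le M(1)$. Here $M(s)$ is the minimum mean square error in estimating $\mu_Z$ from $\sqrt s\,\mu_Z+W$, with $W\sim\phi$ independent. Using the observation itself as the estimate shows $M(1)\le d$. Moreover, $M$ is nonincreasing and $I(X;Z)=\frac12\int_0^1M(s)\,ds$ \cite{guo}. Hence $M(1)\le2I(X;Z)\le2H(\alpha)$.
\end{IEEEproof}

\begin{theorem}
\label{thm_scalar}
If $d=1$ and $J\ge k$, then $b(p,J)\le7$, whatever the weights, means and variances $\sigma_i^2$ of the sources.
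\end{theorem}

\begin{IEEEproof}
We use a dyadic stopping argument of the kind common in harmonic analysis. Let $\ell_i$ be the power of two in $[2\sigma_i,4\sigma_i)$. Let $Q_i$ be the half-open dyadic interval of length $\ell_i$ containing $\mu_i$. Put
\[
\widetilde p=\sum_j\frac{\alpha_j}{\ell_j}1_{Q_j},\qquad S_i=\sum_{j:\,Q_j\supseteq Q_i}\frac{\alpha_j}{\ell_j}.
\]
For each integer $n$, select the maximal intervals among the $Q_i$ with $2^{n-1}<S_i\le2^n$. They are disjoint and lie in $\{\widetilde p>2^{n-1}\}$. Give each such interval $Q$ the weight $2^n|Q|/4$, and the Gaussian with the center of $Q$ and variance $|Q|^2/2$. There are at most $k$ components. Their total weight is at most $\frac14\int\sum_{n:\,2^n<2\widetilde p}2^n\le1$, and we scale it up to one.

Let $(Z,X)$ be a label and its sample. Each $Q_i$ lies in a selected interval $Q$ of weight at least $S_i|Q|/4$. Given $Z=i$, the mean square distance from $X$ to the center of $Q$ is at most $|Q|^2/2$. Hence
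\begin{align}
\label{eq_s1}
F_k\le\E\ln p(X)-\E\ln S_Z+\ln4+\tfrac12\ln(\pi e).
\end{align}

Every probability vector $(\tau_i)$ satisfies
\begin{align}
\label{eq_order}
-\sum_i\tau_i\ln(\tau_1+\cdots+\tau_i)\le-\int_0^1\ln u\,du=1.
\end{align}
Given $Z$, let $\widetilde X$ be uniform on $Q_Z$ and independent of $X$. Then $\widetilde X$ has density $\widetilde p$, and $S_Z$ is the sum of the terms of $\widetilde p(\widetilde X)$ with $\ell_j\ge\ell_Z$. Order the sources by decreasing variance. Applying (\ref{eq_order}) to the conditional laws of $Z$ given $\widetilde X$ and given $X$, we obtain
\begin{align}
\E\ln\widetilde p(\widetilde X)&\le1+\E\ln S_Z,\label{eq_s2}\\
\E\ln p(X)&\le1+\E\ln\sum_{j:\,\sigma_j\ge\sigma_Z}\alpha_jf_j(X).\label{eq_s3}
\end{align}

Let $r_j(x)=e^{-|x-\mu_j|/(3\sigma_j)}/(6\sigma_j)$, so that $r=\sum_j\alpha_jr_j$ is a density. Let $\Delta=|X-\widetilde X|/\sigma_Z$, and note that $\E\Delta^2\le1+16/3$. From $z^2/2\ge|z|/3-1/18$ we get
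\[
f_j(X)\le\frac{6e^{1/18}}{\sqrt{2\pi}}\,e^{\Delta/3}\,r_j(\widetilde X)\quad\text{if }\sigma_j\ge\sigma_Z.
\]
The constant factor is less than $e$, and $\E\Delta/3<1$. So (\ref{eq_s3}), Gibbs' inequality and (\ref{eq_s2}) give
\[
\E\ln p(X)\le3+\E\ln r(\widetilde X)\le4+\E\ln S_Z.
\]
By (\ref{eq_s1}), $F_k\le4+\ln4+\frac12\ln(\pi e)<7$.
\end{IEEEproof}

\section{Lower Bound on the Bias}
\label{sec_lower}

In this section, we construct a mixture on which the algorithm almost never splits the data. It approximates a standard Gaussian restricted to many thin concentric shells, spaced as in a Fresnel zone plate. The shells carry a fraction $\theta$ of the Gaussian mass, so that a single class loses about $\ln(1/\theta)$.

The curvature of the shells leaves only two kinds of Gaussian class. One kind is spread over many shells and cannot exploit the gaps. The other kind sees a flat density and loses about $\kappa_d$ or more. The first two lemmas make these statements precise. For a Gaussian density $g$, let
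\[
V(g)=\Var\big(|Y|^2\big),\qquad Y\sim g.
\]

\begin{lemma}
\label{lem_equi}
For every Gaussian density $g$, every $\omega>0$, and every arc $I$ of $\R/\mathbb Z$,
\[
\Big|\,g\big(\{x:\omega|x|^2\bmod1\in I\}\big)-|I|\,\Big|\le\big(\omega^2V(g)\big)^{-1/4}.
\]
\end{lemma}

\begin{IEEEproof}
After a rotation, $Y$ has independent coordinates with means $m_l$ and variances $\lambda_l$. Then $V=\sum_l(2\lambda_l^2+4\lambda_lm_l^2)$ and
\begin{align*}
\big|\E e^{it|Y|^2}\big|^{-4}&=\prod_l(1+4t^2\lambda_l^2)\exp\frac{8t^2\lambda_lm_l^2}{1+4t^2\lambda_l^2}\\
&\ge\prod_l\big(1+4t^2\lambda_l^2+8t^2\lambda_lm_l^2\big)\ge2t^2V.
\end{align*}
The Fourier series of $1_I$ converges boundedly to $1_I$ off the endpoints. For $n\neq0$, its $n$th coefficient has modulus at most $1/(\pi|n|)$. Taking $t=2\pi n\omega$, the error is at most
\[
\frac2\pi\sum_{n\ge1}n^{-3/2}\,(8\pi^2\omega^2V)^{-1/4}\le(\omega^2V)^{-1/4}.
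\]
\end{IEEEproof}

\begin{lemma}
\label{lem_psi}
The function $\psi(u)=(1+u)_+e^{-u}$ is $e$-Lipschitz and satisfies $0\le\psi(u)\le1-\frac14\min\{u^2,1\}$. If $W\sim\phi$, then
\[
\sup_{a\in\R}\E\,\psi\big(a-|W|^2/2\big)=e^{-\kappa_d}.
\]
\end{lemma}

\begin{IEEEproof}
For $u>-1$ we have $\psi'(u)=-ue^{-u}$, which gives the Lipschitz bound. For $|u|\le1$,
\[
1-\psi(u)=u^2\int_0^1se^{-us}ds\ge(1-2/e)u^2\ge u^2/4,
\]
and $\psi$ is monotone on each side of zero.

The variable $|W|^2/2$ has the Gamma distribution with shape $d/2$. The expectation vanishes for $a\le-1$. For $z=a+1>0$ and $y=1+d/2$, it equals
\[
e^{1-z}\int_0^z(z-t)\frac{t^{d/2-1}}{\Gamma(d/2)}\,dt=\frac{e^{1-z}z^y}{\Gamma(y+1)}.
\]
The maximum is at $z=y$, and its value is $(y/e)^{y-1}/\Gamma(y)=e^{-\kappa_d}$.
\end{IEEEproof}

Fix $d\ge1$ and $0<\epsilon\le1/10$. Define
\begin{align}
\theta_0=e^{-\kappa_d+\epsilon/2},\quad\eta=(\epsilon/d)^{C_1},\quad\omega=\eta^{-8},\quad\sigma=\eta^{13},
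\end{align}
where $C_1$ is a large absolute constant. By (\ref{eq_stirling}), $0.8/\sqrt d\le\theta_0\le0.94$. Every smallness condition on $\eta$ used below follows from one of the form $\eta\le c(\epsilon/d)^C$, with absolute $c,C>0$. Since $\epsilon/d\le1/10$, one choice of $C_1$ meets them all. Put
\begin{align}
&A=\{x:\omega|x|^2\bmod1\in[0,\theta_0)\},\notag\\
&\theta=\phi(A),\qquad p_0=\phi1_A/\theta .
\end{align}
Since $V(\phi)=2d$, Lemma \ref{lem_equi} gives $|\theta-\theta_0|\le\eta^4$. In particular $e\eta\le\theta$. The same lemma gives
\begin{align}
\label{eq_wide}
|g(A)-\theta|\le2\eta^3\le\eta\theta\quad\text{whenever }V(g)\ge\eta^4 .
\end{align}

We now replace $p_0$ by a finite mixture, using the usual second moment argument for random codebooks.

\begin{lemma}
\label{lem_mixture}
For every $k\ge\eta^{-26d-5}$ there is a mixture $p$ of $k$ distinct equiprobable Gaussian sources with covariance $\sigma^2I$ such that
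\[
\|p-p_0\|_1\le21\eta^2,\qquad D(p\|\phi)\le\ln(1/\theta)+2\eta .
\]
\end{lemma}

\begin{IEEEproof}
Let $W,W_1\sim\phi$ be independent, and let $W'=\sqrt{1-\sigma^2}\,W+\sigma W_1$. Let $\overline p$ be the density of $W'$ given $W\in A$. Since $W'\sim\phi$, we have $\overline p\le\phi/\theta$. Thus $\overline p\le p_0$ on $A$, and
\[
\|\overline p-p_0\|_1=2\overline p(A^c)=\frac2\theta\,\Prob(W\in A,\ W'\notin A).
\]
On the last event, either $\omega|W|^2$ is within $\eta^3$ of $\{0,\theta_0\}$ modulo one, or $\omega\big||W'|^2-|W|^2\big|\ge\eta^3$. The first alternative has probability at most $2(2\eta^3+\eta^4)$, by Lemma \ref{lem_equi}. Since $\E(|W'|^2-|W|^2)^2=4d\sigma^2$, the second has probability at most $4d\sigma^2\omega^2\eta^{-6}=4d\eta^4$. The sum is at most $10\eta^3$, so $\|\overline p-p_0\|_1\le20\eta^2$.

Let $f_\mu$ be the Gaussian density with mean $\mu$ and covariance $\sigma^2I$. Draw $\mu_1,\ldots,\mu_k$ independently from the law of $\sqrt{1-\sigma^2}\,W$ given $W\in A$. Put $p=k^{-1}\sum_if_{\mu_i}$, so that $\E p=\overline p$. A Gaussian integral gives
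\[
\int\frac{f_\mu^2}{\phi}=\big(\sigma^2(2-\sigma^2)\big)^{-d/2}\exp\frac{|\mu|^2}{2-\sigma^2}.
\]
For $\mu=\sqrt{1-\sigma^2}\,W$ without conditioning, this has mean $\sigma^{-2d}$. Hence
\[
\E\int\frac{(p-\overline p)^2}{\phi}\le\frac{\sigma^{-2d}}{k\theta}\le\eta^4 .
\]
Fix distinct means for which the integral is at most $\eta^4$. Then $\|p-\overline p\|_1\le\eta^2$ by the Cauchy--Schwarz inequality. Also $\int\overline p^2/\phi\le1/\theta$, so the inequalities of Jensen and Minkowski give
\[
D(p\|\phi)\le\ln\int\frac{p^2}\phi\le2\ln\big(\theta^{-1/2}+\eta^2\big)\le\ln\frac1\theta+2\eta.
\]
\end{IEEEproof}

\begin{theorem}
\label{thm_main}
There is an absolute constant $C$ with the following property. Let $d\ge1$, $0<\epsilon\le1/10$ and $k\ge(d/\epsilon)^{Cd}$. Then there is a mixture $p$ of $k$ equiprobable Gaussian sources in $\R^d$, with a common covariance $\sigma^2I$, such that for every fixed $J\ge1$ the output of the algorithm almost surely satisfies
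\begin{align}
\liminf_{N\to\infty}D(p\|\widehat p_N)&\ge\kappa_d-\epsilon,\label{eq_m1}\\
\liminf_{N\to\infty}\tfrac12\|p-\widehat p_N\|_1&\ge1-e^{-\kappa_d}-\epsilon,\label{eq_m2}\\
\liminf_{N\to\infty}\max_j\widehat\alpha_j&\ge1-\epsilon.\label{eq_m3}
\end{align}
The same holds for any admissible classifications into at most $J$ classes whose value of $G$ does not exceed that of the one-class solution.
\end{theorem}

\begin{IEEEproof}
Take $p$ from Lemma \ref{lem_mixture}. By (\ref{eq_L2}), the one-class solution has $\limsup L_N\le h(p)+D(p\|\phi)$. By Lemma \ref{lem_limit}(ii), it suffices to prove the three inequalities for an arbitrary model $\Theta$, with any number of components, such that
\begin{align}
\label{eq_good}
F(\Theta)\le\ln(1/\theta)+2\eta .
\end{align}

\emph{Step 1: reduction to one component.} Let $q=\max_j\beta_jg_j$, so that $\int q\le1$. Let $t$ be the function $\ln(p_0/q)$ clipped to the interval $[\ln\eta,\ln(e/\theta)]$. In particular $t=\ln\eta$ off $A$. We have $|t|\le\ln(1/\eta)\le1/\eta$ and $qe^t\le p_0+\eta q$. The inequality $\ln z\ge1-1/z$ gives $\ln(p/q)\ge t+1-qe^t/p$. Therefore
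\begin{align}
\label{eq_dual}
F(\Theta)\ge\int pt-\eta\ge\int p_0t-22\eta .
\end{align}
Put $U_j=\ln(\beta_jg_j/\phi)$. On $A$,
\[
t\ge\ln\frac e\theta-\Big(\ln\frac{eq}{\phi}\Big)_+\ge\ln\frac e\theta-\sum_j(1+U_j)_+ .
\]
Since $\phi=\beta_jg_je^{-U_j}$, we have $\int p_0(1+U_j)_+=\beta_jM_j$, where
\[
M_j=\frac1\theta\int_Ag_j\,\psi(U_j).
\]
Combining this with (\ref{eq_good}) and (\ref{eq_dual}) gives $\sum_j\beta_jM_j\ge1-24\eta$. Hence some component has
\begin{align}
\label{eq_M}
M_j\ge1-24\eta .
\end{align}
We fix this component, drop the index $j$, and let $Y\sim g$.

\emph{Step 2: this component is spread over many shells.} Let $W\sim\phi$ be the standardization of $Y$. For a constant $a$,
\[
U(Y)=a-\tfrac12|W|^2+\tfrac12\big(|Y|^2-\E|Y|^2\big).
\]
If $V(g)<\eta^4$, Lemma \ref{lem_psi} would give
\[
M\le\frac{\E\,\psi(U(Y))}\theta\le\frac{e^{-\kappa_d}+e\eta^2/2}{\theta}\le e^{-\epsilon/2}+2\eta .
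\]
This contradicts (\ref{eq_M}). So $V(g)\ge\eta^4$, and (\ref{eq_wide}) applies.

\emph{Step 3: this component has almost all the weight.} By Lemma \ref{lem_psi}, (\ref{eq_wide}) and (\ref{eq_M}),
\[
\frac14\int_Ag\min\{U^2,1\}\le g(A)-\theta M\le25\eta\theta .
\]
By Markov's inequality, the part of $A$ where $|U|>20\sqrt\eta$ has $g$-probability at most $\theta/4$. Hence $\Prob(|U(Y)|\le20\sqrt\eta)\ge\theta/2$. As $U$ is a polynomial of degree at most two, (\ref{eq_cw}) gives
\begin{align}
\label{eq_norm}
\big(\E U(Y)^2\big)^{1/2}\le80C_0^2\sqrt\eta/\theta^2\le\eta^{1/3}.
\end{align}
In the coordinates used for Lemma \ref{lem_equi},
\begin{align*}
\Var U(Y)&=\sum_l\big[\tfrac12(\lambda_l-1)^2+\lambda_lm_l^2\big],\\
D(g\|\phi)&=\tfrac12\sum_l\big[\lambda_l-1-\ln\lambda_l+m_l^2\big].
\end{align*}
By (\ref{eq_norm}), every $\lambda_l\ge1/2$. Then $\lambda_l-1-\ln\lambda_l\le(\lambda_l-1)^2$, so $D(g\|\phi)\le\Var U(Y)\le\eta^{2/3}$. Since $\E U(Y)=\ln\beta+D(g\|\phi)$, we conclude that
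\begin{align}
\label{eq_beta}
\beta\ge1-2\eta^{1/3}.
\end{align}
This proves (\ref{eq_m3}).

\emph{Step 4: the fitted mixture fills the gaps.} By (\ref{eq_wide}), (\ref{eq_beta}) and Lemma \ref{lem_mixture},
\[
p_\Theta(A)\le g(A)+1-\beta\le\theta_0+3\eta^{1/3},\qquad p(A)\ge1-\eta .
\]
Since $\theta_0\le e^{-\kappa_d}+\epsilon/2$, this proves (\ref{eq_m2}). The data processing inequality for the partition $\{A,A^c\}$ gives
\[
D(p\|p_\Theta)\ge(1-\eta)\ln\frac1{\theta_0+3\eta^{1/3}}-H(\eta,1-\eta).
\]
The right side is at least $\ln(1/\theta_0)-\epsilon/2=\kappa_d-\epsilon$, which proves (\ref{eq_m1}).
\end{IEEEproof}

\begin{corollary}
\label{cor_exact}
(i) For every $d$, with suprema over all finite Gaussian mixtures in $\R^d$,
\[
\sup_p\,\inf_Jb(p,J)=\sup_p\,\limsup_{J\to\infty}b(p,J)=\kappa_d .
\]

(ii) Fix $d$. The supremum of $b(p,k)$ over all $k$ and all mixtures of $k$ sources with a common covariance lies in $[\kappa_d,\kappa_d+1.27]$.

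(iii) Fix $k$ and write $H=\ln k$. Let $B_k$ be the supremum of $b(p,k)$ over all $d$ and all mixtures of $k$ sources with a common covariance. As $k\to\infty$,
\[
\tfrac12\ln H-\tfrac12\ln\ln H-O(1)\le B_k\le\tfrac12\ln H+O(1).
\]
The lower bound holds with equiprobable sources, for which $H(\alpha)=H$.
\end{corollary}

\begin{IEEEproof}
Part (i) combines Theorems \ref{thm_balls} and \ref{thm_main}. For (ii), use Theorem \ref{thm_main}, and note from (\ref{eq_stirling}) that the right side of (\ref{eq_common}) exceeds $\kappa_d$ by at most $\frac12\ln(2e)+1-\gamma<1.27$. For (iii), use (\ref{eq_common}), and apply Theorem \ref{thm_main} with $\epsilon=1/10$ and $d=\lfloor cH/\ln H\rfloor$ for a small absolute $c>0$.
\end{IEEEproof}

\begin{remark}
By (\ref{eq_m2}) and (\ref{eq_stirling}), the total variation distance between the true and fitted mixtures can be $1-O(d^{-1/2})$. This happens although the model family and the number of sources are both correct. The last sentence of Theorem \ref{thm_main} covers local searches which compress at least as well as one class. It also covers the choice of $J$ from a bounded range containing $1$ by any nondecreasing penalty.
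\end{remark}

\section{Conclusion}
\label{sec_conclusion}

In this paper, we have studied how far the bias bound $H(\alpha)$ of \cite{ma10} can be improved when there are many sources. With polynomially many spare classes it can be replaced by $\kappa_d+\epsilon$, and no number of classes gives a guarantee below $\kappa_d$. With the true number of classes it can be replaced by an absolute constant for scalar sources. For sources with a common covariance it can be replaced by $\frac12\ln(1+\min\{d,H(\alpha)\})+O(1)$, and the factor $\frac12$ cannot be lowered. We have not determined the exact constant for $J=k$, nor whether the term $\ln\ln H$ in Corollary \ref{cor_exact}(iii) is needed.

\end{document}
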